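# Horizon-Free and Near-Optimal Regret for Co-Branding Campaign Recommendations

Claude

*Autonomous unpublished manuscript*

## Abstract

In co-branding recommendation, a parent brand repeatedly divides a budget among $U$ sub-brands, each with at most $N$ spending plans, to win partnerships with $V$ target brands. Both the acceptance probabilities and the market gains must be learned. Dai et al. (KDD 2025) bound the $(1-1/e)$-approximate regret over $T$ seasons by $\tilde O(V\sqrt{NUT})$. For the same model and the same regret, we give a polynomial-time algorithm with regret $O(UV\log^5(2NUV))$. This bound involves neither the horizon nor any reward gap, and it is polylogarithmic in the number of plans. We also prove a lower bound of $\Omega(V\min\{U,T\})$, which determines the minimax regret at every horizon up to logarithmic factors. The key is an offline algorithm whose guarantee survives underestimating every acceptance probability by a constant multiple of its variance.

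## 1 Introduction

A company with several sub-brands must decide each season which of them will seek partners and how much each may spend. It learns whether a partner is willing only by making an offer, and it learns what a partnership is worth only after an acceptance. Every such experiment consumes part of a real campaign budget. *How much revenue must the company give up in order to learn?*

Dai et al. [1] model this question as a combinatorial bandit with probabilistically triggered arms [7]. Their offline problem contains maximum coverage, for which no constant ratio above $1-1/e$ is achievable in polynomial time unless P = NP [9]. They therefore measure regret against a $1-1/e$ fraction of the optimum. Their main theorem has leading term $V\sqrt{(NU+1)T\log T}$. Variance-aware combinatorial bandits [13, 14] and a recent general reduction for semi-bandit feedback [11] also give gap-free bounds that grow as $\sqrt T$. However, the matching lower bounds for probabilistic coverage [14, 15] concern the *exact* optimum.

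Approximate regret can behave differently. With a cardinality budget $r$, the achievable ratio exceeds $1-1/e$ by order $1/r$. Quinn and Aggarwal [16] use this margin to obtain horizon-independent regret $O((n-r)r^3)$ for $[0,1]$-valued monotone submodular rewards on $n$ items. We use the same kind of margin, but need two further ideas to reach the optimal rate for co-branding.

**Online Phase.** Acceptance probabilities increase with spending, so observations from neighboring plans can be pooled. We schedule exploration so that the total cost of learning all $N$ plans of an edge is polylogarithmic.

**Offline Phase.** Rounding a coverage relaxation loses the full factor $1-1/e$ only when edges are deterministic. On a random edge there is room to spare, in proportion to the variance $\sigma^2$ of its outcome. Since $\sqrt{\sigma^2/n}\le c\sigma^2+1/(4cn)$, this room absorbs the leading error from $n$ observations and leaves an error of order $1/n$.

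The results are as follows.

- **Regret Bound:** The $(1-1/e)$-regret is $O(UV\log^5(2NUV))$ on every instance and at every horizon, in polynomial time (Theorem 1).
- **Lower Bound:** Every algorithm has worst-case regret $\Omega(V\min\{U,T\})$ (Theorem 2).
- **Approximation:** The offline algorithm earns at least $1-1/e$ times the optimum of a more favorable instance, in which each probability $w$ is raised to $w+w(1-w)/8$ (Theorem 3).

## 2 Model and Problem Formulation

We use the model of [1], and write $z^+=\max\{z,0\}$.

### 2.1 Co-Branding Bipartite Graph Model

Let $\mathcal U$ be the set of $U$ sub-brands and $\mathcal V$ the set of $V$ targets. Sub-brand $u$ has a set $\mathcal N_u$ of positive integer spending plans, and $N=\max_u|\mathcal N_u|$. When $u$ spends $s$, target $v$ accepts with probability $\mu_{u,v,s}$. As in [1], this probability is non-decreasing in $s$. An unfunded sub-brand does not participate, so $\mu_{u,v,0}=0$ (Appendix A removes this convention). We call any $[0,1]$-valued array with these two properties a *monotone table*. Target $v$ has market gain $g_v\in[0,1]$. Both $\mu$ and $g$ are unknown.

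### 2.2 Online Feedback Mechanism

In season $t$ the learner picks an allocation $b_t\in\prod_u(\mathcal N_u\cup\{0\})$. For each funded $u$ and each $v$, it observes $X_{t,u,v}\in\{0,1\}$ with mean $\mu_{u,v,b_{t,u}}$. If $v$ accepts at least one offer, the learner also observes and earns $Y_{t,v}\in[0,1]$ with mean $g_v$. The season's revenue is $R_t\in[0,V]$.

Given the past and $b_t$, the law of the outcomes depends only on $b_t$. For each $v$, the variables $(X_{t,u,v})_u$ and $Y_{t,v}$ are independent, which underlies the reward formula of [1]. Different targets may be arbitrarily correlated.

### 2.3 Offline Strategic Budget Allocation

An allocation is feasible if $\sum_u b_u\le B$ and $b_u\le c_u$ for all $u$. We delete every plan above $\min\{c_u,B\}$, and every sub-brand left without a plan. Let $m_u=\max\mathcal N_u$. For a table $w$, define

$$p_v^w(b)=1-\prod_u(1-w_{u,v,b_u}).$$

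The expected revenue is $r(b)=\sum_v g_v\,p_v^\mu(b)$. Let $b^*$ be an optimal feasible allocation and $r^*=r(b^*)$. The partial derivatives of $p^w_v(b)$ in $w$ lie in $[0,1]$, so any two tables satisfy

$$p_v^{w}(b)\le p_v^{w'}(b)+\sum_u\big(w_{u,v,b_u}-w'_{u,v,b_u}\big)^+. \tag{1}$$

### 2.4 Unified Problem Formulation

Every $b_t$ must be feasible. We study the quantity bounded in Theorem 1 of [1]:

$$\mathrm{Reg}(T)=(1-1/e)\,T r^*-\mathbb E\sum_{t=1}^T r(b_t).$$

## 3 Algorithmic Design

Let $L$ be the least positive integer with

$$2^L\ge 10^{10}L^3(NUV)^5. \tag{2}$$

Then $L=O(\log(2NUV))$, and $2^L$ is polynomial in $NUV$. Set

$$k=\max\{U,6\},\quad \alpha_k=1-(1-1/k)^k,\quad \eta=\frac1{60k},\quad \kappa=128L,\quad \Gamma=2\cdot10^5\,UVL^2 .$$

We also use the functions

$$\chi(z)=z+\frac{z(1-z)}8,\qquad \phi(z)=\min\Big\{\frac{9z}8,\ \frac{1+7z}8,\ 1\Big\},\qquad d(z)=\min\{z,1-z\}.$$

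The map $\chi$ is increasing from $[0,1]$ onto itself, and we apply it to tables entrywise.

### 3.1 Graph Learning via Online Feedback

**Pooled Confidence Bounds.** The routine $\mathrm{Batch}(\pi,n)$ plays $n$ allocations drawn independently from a distribution $\pi$. From these $n$ seasons it forms two kinds of *samples*, each with a tolerance $\zeta$.

- For each $u,v$ and each set $I$ of consecutive plans in $\mathcal N_u$, it takes the outcomes $X_{t,u,v}$ of the seasons with $b_{t,u}\in I$. Here $\zeta=1/96$.
- For each $v$, it takes the observed gains $Y_{t,v}$. Here $\zeta=\eta$.

A sample of size $K\ge1$ with average $\bar x$ gives the confidence set

$$[\ell,h]=\{z\in[0,1]:\ |z-\bar x|\le\zeta d(z)+L/(\zeta K)\}. \tag{3}$$

This set is an interval because both maps $z\mapsto z\pm\zeta d(z)$ are increasing. An empty sample gives $[0,1]$.

Over all batches so far, $\underline\mu_{u,v,s}$ is the largest $\ell$ among samples $(u,v,I)$ with $\max I\le s$. Similarly, $\bar\mu_{u,v,s}$ is the smallest $h$ among those with $\min I\ge s$. Both are $0$ at $s=0$, and both are monotone tables. Pooling over intervals in this way comes from isotonic confidence bands [8, 19]. Finally, $\underline g_v$ and $\bar g_v$ are the largest $\ell$ and the smallest $h$ among the gain samples of $v$. If a lower bound ever exceeds the corresponding upper bound, the algorithm plays $0$ from then on.

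**Excess Widths.** The offline algorithm tolerates part of each confidence interval, so we track only the remainder:

$$\omega_{u,s}=\sum_v\bar g_v\big(\bar\mu_{u,v,s}-\chi(\underline\mu_{u,v,s})\big)^+,\qquad \omega_v=\big(\bar g_v-(1+3\eta)\underline g_v\big)^+ .$$

These widths are updated after each batch and never increase. Note that $\omega_{u,0}=0$.

**Algorithm Workflow.** Algorithm 1 runs $L$ epochs of $2L$ stages each. At the start of an epoch it *freezes* $w=\underline\mu$ and $\gamma=\underline g$, and defines

$$f(b)=\sum_v\gamma_v\,p_v^w(b).$$

The index $j$ ranges over the pairs $(u,s)$ with $s\in\mathcal N_u$ and over the targets $v$. Put

$$a_{u,s}(b)=\mathbb I\{b_u=s\},\quad \hat a_{u,s}=1,\qquad a_v(b)=p_v^w(b),\quad \hat a_v=\sum_u w_{u,v,m_u},$$

so that $0\le a_j(b)\le\hat a_j$. For weights $\rho_j\in[0,1]$, the exploration bonus is

$$\Psi_\rho(b)=\sum_j\rho_j\,\omega_j\,a_j(b),$$

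computed with the current widths. We read $0/0$ as $0$.

---

**Algorithm 1: Staged Online Learning for Co-Branding**

1. Let $\pi_0$ pick a uniform $u$ and fund it alone at $m_u$. Play from $\pi_0$, and after each season toss a coin with heads probability $R_t/V$. Let $\tau$ be the season of the first head.
2. Run $\mathrm{Batch}(\pi_0,\tau)$ on $\tau$ new seasons. Set $M\leftarrow\sum_{u,v}\bar g_v\bar\mu_{u,v,m_u}$, $\ \varepsilon\leftarrow4M$, and $b^\circ\leftarrow0$.
3. For each of $L$ epochs:
   - Freeze $w,\gamma$, and set every $\lambda_j\leftarrow1$.
   - For each of $2L$ stages:
     - (a) Set $\rho\leftarrow\lambda$ and $H\leftarrow0$, and start an empty list.
     - (b) Run Algorithm 2 on the objective $f+\kappa\Psi_\rho$. Let $b$ be the better of its output and $b^\circ$ under this objective.
     - (c) If $\kappa\Psi_\rho(b)>\varepsilon$: append $b$ to the list, add $\Psi_\rho(b)$ to $H$, set $\rho_j\leftarrow\rho_j(1-a_j(b)/\hat a_j)$ for all $j$, and return to (b).
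     - (d) If $f(b)>f(b^\circ)$, set $b^\circ\leftarrow b$. In either case, set $\lambda\leftarrow\lambda-\rho$.
     - (e) If the list has $Q\ge1$ entries, run $\mathrm{Batch}(\pi,\lceil2\Gamma Q/H\rceil)$ with $\pi$ uniform over the entries.
   - Set $\varepsilon\leftarrow\varepsilon/2$.
4. Freeze $w,\gamma$ once more and run Algorithm 2 on $f$. Play forever the better of its output and $b^\circ$ under $f$.

---

Steps 1 and 2 find the scale of $r^*$ to within a polynomial factor. We have $M>0$ because every $h$ in (3) is positive. Within a stage, each listed allocation uses up the bonus it touches. Any bonus left unclaimed is dropped for the rest of the epoch, and one batch halves the total that remains. This resembles the halving scheme of collaborative PAC learning [6].

### 3.2 Budget Optimization via Offline Planning

**Objective.** Given a monotone table $w$, weights $\gamma_v\ge0$, and bonuses $y_{u,s}\ge0$ with $y_{u,0}=0$, let

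$$F(b)=\sum_v\gamma_v\,p_v^w(b)+\sum_u y_{u,b_u}. \tag{4}$$

Let $F^\chi$ be the same expression with $\chi(w)$ in place of $w$. Both $f$ and $f+\kappa\Psi_\rho$ have the form (4). We identify an allocation with its set of funded pairs $(u,b_u)$.

**Algorithm Workflow.** Algorithm 2 combines partial enumeration [12, 18] with pipage rounding [2]. Its linear program uses $\phi(z)$ where the usual coverage relaxation uses $\min\{z,1\}$.

---

**Algorithm 2: Variance-Tolerant Budget Optimization**

For each feasible allocation $P$ that funds at most four sub-brands:

1. Call $(u,s)$ *eligible* if $P$ does not fund $u$ and $F(P\cup\{(u,s)\})-F(P)\le F(P)/4$. Put $\gamma'_v=\gamma_v(1-p_v^w(P))$.
2. Over $x\ge0$ indexed by the eligible pairs, solve the linear program
$$\max\ \alpha_k\sum_v\gamma'_v\,\phi\Big(\sum_{u,s}x_{u,s}w_{u,v,s}\Big)+\sum_{u,s}y_{u,s}x_{u,s}$$
subject to $\sum_s x_{u,s}\le1$ for each $u$, and $\sum_{u,s}s\,x_{u,s}\le B-\sum_{(u,s)\in P}s$. Put the remaining mass of each $x_u$ on the plan $0$.
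3. While two distributions $x_u,x_{u'}$ are not point masses, choose $s_1<s_2$ in the support of $x_u$ and $s_1'<s_2'$ in that of $x_{u'}$. For real $\theta$, consider moving mass $\theta/(s_2-s_1)$ from $s_1$ to $s_2$, and mass $\theta/(s_2'-s_1')$ from $s_2'$ to $s_1'$. Of the two extreme values of $\theta$ that keep all masses non-negative, apply the one with the larger value of
$$\Phi(x)=F(P)+\sum_v\gamma'_v\Big(1-\prod_u\Big(1-\sum_s x_{u,s}w_{u,v,s}\Big)\Big)+\sum_{u,s}y_{u,s}x_{u,s}.$$
4. Form a candidate by adding to $P$ the plans selected by the point masses. If one distribution is still fractional, leave its sub-brand unfunded.

Return the candidate with the largest $F$.

---

## 4 Theoretical Analysis

We first prove the inequality on which both algorithms rest. The theorems that follow are proved in Appendix B.

### 4.1 Variance Tolerance Property

**Lemma 1 (Coverage Sandwich).** *Let $z_1,\dots,z_U\in[0,1]$ and $z=\sum_u z_u$. Then:*

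*(i) $1-1/e+1/(6k)\le\alpha_k\le2/3$.*

*(ii) $1-\prod_u(1-\chi(z_u))\le\frac98\big(1-\prod_u(1-z_u)\big)$.*

*(iii) $\alpha_k\big(1-\prod_u(1-\chi(z_u))\big)\le\alpha_k\phi(z)\le1-\prod_u(1-z_u)$.*

*Proof.* **(i)** The sequence $(1-1/k)^k$ increases and $(5/6)^6>1/3$, which gives the upper bound. Since $i+1\le i2^i$,

$$k\ln(1-1/k)=-1-\sum_{i\ge1}\frac{1}{(i+1)k^i}\le-1+\ln\Big(1-\frac1{2k}\Big).$$

Hence $\alpha_k\ge1-1/e+1/(2ek)$, and $2e<6$.

**(ii)** We have $1-\chi(x)=(1-x)(1-x/8)\ge(1-x)^{9/8}$. With $q=\prod_u(1-z_u)$, the left side is therefore at most $1-q^{9/8}\le\frac98(1-q)$.

**(iii)** The first inequality is immediate when $z\ge1$, since then $\phi(z)=1$. When $z<1$,

$$\prod_u(1-z_u)(1-z_u/8)\ge(1-z)(1-z/8)=1-\chi(z),$$

and $\chi(z)\le z+d(z)/8=\phi(z)$.

For the second inequality, pad the $z_u$ with zeros to $k$ numbers. The AM–GM inequality gives $1-\prod_u(1-z_u)\ge\psi(z):=1-(1-z/k)^k$. The function $\psi$ is concave and non-decreasing on $[0,k]$. The function $\phi$ is linear on $[0,\frac12]$ and on $[\frac12,1]$, and constant afterwards. So it suffices to check three points:

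$$\psi(0)=0,\qquad \psi(\tfrac12)\ge1-e^{-1/2}>\tfrac38\ge\alpha_k\phi(\tfrac12),\qquad\psi(1)=\alpha_k.\qquad\square$$

### 4.2 Online Learning

**Theorem 1 (Regret Bound).** *There is a universal constant $C$ such that, on every instance and for every $T$, Algorithm 1 satisfies*

$$\mathrm{Reg}(T)\le C\,UV\log^5(2NUV)-\frac{T\,r^*}{12\max\{U,6\}}.$$

*The algorithm does not need to know $T$. Its whole run makes $\mathrm{poly}(NUV)$ calls to Algorithm 2, and each season takes polynomial time.*

**Theorem 2 (Lower Bound).** *For all $U\ge2$, all $N,V,T\ge1$, and every algorithm, efficient or not, some instance has $\mathrm{Reg}(T)\ge V\min\{U,T\}/320$.*

**Remark 1.** Since $\mathrm{Reg}(T)\le VT$ always holds, the minimax regret for $U\ge2$ is $V\min\{U,T\}$ up to a factor $O(\log^5(2NUV))$. For $T\ge U$, Theorem 1 improves the bound of [1] by a factor $\sqrt{NT/U}$, up to logarithms.

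**Remark 2.** The closest horizon-independent result is Theorem 5.4 of Quinn and Aggarwal [16]. It allows adversarial rewards and weaker feedback, under a cardinality constraint. In our model it applies when $N=1$ and all costs are equal, and gives $O(U^4V)$ in the worst case.

A margin of order $1/U$ in the ratio does not by itself give our rate. Subtracting $Tr^*/U$ from $V\sqrt{NUT}$ and maximizing over $T$ leaves order $NU^2V^2/r^*\ge NU^2V$. We spend that margin only on the market gains, the failure probability, and the final commitment. The errors in the $NUV$ acceptance probabilities are charged to their variances. Offsetting estimation error by a gain proportional to variance also appears in bandits with probing [5, 10], where the gain comes from querying several arms.

### 4.3 Offline Optimization

**Theorem 3 (Approximation).** *For every objective of the form (4), Algorithm 2 runs in time polynomial in the input size and returns a feasible $b$ with*

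$$F(b)\ge\alpha_k\max_{O\text{ feasible}}F^\chi(O).$$

**Remark 3.** Since $F^\chi\ge F$ and $\alpha_k>1-1/e$, this strengthens the $(1-1/e)$ guarantee for budget allocation [1, 3, 17] in the present model. Barman, Fawzi and Fermé [4] already showed that randomness helps: under a cardinality constraint, the ratio is $(1-e^{-p})/p$ when all nonzero probabilities equal $p$. Theorem 3 gives an edge-by-edge guarantee for unequal probabilities under a budget, which is the form the learner needs.

## 5 Conclusion

The $(1-1/e)$-regret of co-branding recommendation is polylogarithmic per edge of the bipartite graph, however many seasons are played, and this is optimal up to logarithms. The result is theoretical: the constants are large and we report no experiments. It makes no claim about regret against the exact optimum. The precise power of the logarithm remains open.

## A Model Extensions

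Suppose a sub-brand can be accepted with positive probability even at zero spending. Treat $0$ as an ordinary plan, replace each cost $s$ by $(U+1)s+1$, and replace $B$ by $(U+1)B+U$. Feasibility and $r^*$ are unchanged. When Algorithm 1 leaves a sub-brand unfunded, give it the zero plan and ignore its outcomes. The actual revenue is at least the simulated revenue, so Theorem 1 still holds.

## B Proof Appendix

If $r^*=0$, the regret is zero, so assume $r^*>0$. We analyze the infinite run of Algorithm 1. Put

$$Z=\sum_{u,v}g_v\,\mu_{u,v,m_u},\qquad \beta=\frac{\alpha_k\,r^*}{1+3\eta}.$$

Monotonicity and the union bound give $r^*\le Z$. Funding $u$ alone at $m_u$ is feasible, so $Z\le Ur^*$.

The *center* of a gain sample is $g_v$. The center of a nonempty sample $(u,v,I)$ is the average of $\mu_{u,v,b_{t,u}}$ over its seasons. Let $\nu$ denote the expected size of a sample, given the history at the start of its batch. A batch is *accurate* if every nonempty sample has its center in $[\ell,h]$, and every sample satisfies $\nu\le2K+2L$. The run is *clean* at a given moment if $\tau\ge\eta UV/Z$ and all completed batches are accurate.

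The center of $(u,v,I)$ lies between $\mu_{u,v,\min I}$ and $\mu_{u,v,\max I}$. Hence, while the run is clean,

$$\underline\mu\le\mu\le\bar\mu,\qquad \underline g\le g\le\bar g,\qquad f\le r,\qquad a_v\le p_v^\mu .$$

### B.1 Confidence Analysis

**Lemma 2 (Accuracy).** *The run stays clean forever with probability at least $1-2\eta$. In an accurate batch, every sample and every $z\in[\ell,h]$ satisfy*

$$\nu\,\big(h-\ell-3\zeta d(z)\big)^+\le7L/\zeta. \tag{5}$$

*Proof.* Fix a sample and condition on the allocations of its batch. For a gain sample of $v$, also condition on the acceptances of $v$. The observations are then independent and lie in $[0,1]$. If $z_0$ is the center, their variances sum to at most $Kz_0(1-z_0)\le Kd(z_0)$. By Bernstein's inequality, with probability at least $1-2e^{-L}$,

$$|\bar x-z_0|\le\sqrt{\frac{2d(z_0)L}{K}}+\frac{2L}{3K}\le\zeta d(z_0)+\frac{L}{\zeta K}.$$

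Given only the history before the batch, $K$ is binomial with mean $\nu$. By the Chernoff bound, $K\ge\nu-\sqrt{2\nu L}\ge\nu/2-L$ with probability at least $1-e^{-L}$.

There are at most $3L^2$ batches, each with at most $2UVN^2$ samples. By (2) and $1/\eta\le360U$, some batch is inaccurate with probability at most $18L^2UVN^2e^{-L}\le\eta$. The time $\tau$ is geometric with parameter $Z/(UV)$, so $\Pr[\tau<\eta UV/Z]\le\eta$.

For (5), first let $K\ge1$. By (3), and because $d$ is 1-Lipschitz,

$$h-\ell\le\zeta\big(d(h)+d(\ell)\big)+\frac{2L}{\zeta K}\le\zeta\big(2d(z)+h-\ell\big)+\frac{2L}{\zeta K}.$$

Since $\zeta\le1/3$, this gives $K(h-\ell-3\zeta d(z))^+\le3L/\zeta$, which also holds for $K=0$. Using $\nu\le2K+2L$ and $h-\ell\le1$, the left side of (5) is at most $6L/\zeta+2L\le7L/\zeta$. $\square$

**Lemma 3 (Initial Scale).** *If the run is clean after Step 2, then $4M2^{-L}\le\eta r^*$.*

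*Proof.* Fix $u,v$, and write $\mu,\bar\mu$ for the entries at $(u,v,m_u)$. The sample $(u,v,\{m_u\})$ has $\nu=\tau/U$. The gain sample of $v$ has $\nu\ge\tau\mu/U$. For $z\in[\ell,h]$ we have $h-2z\le h-\ell-3\zeta d(z)$. Applying (5) at the true means therefore gives

$$\bar\mu\le2\mu+\frac{672LU}{\tau},\qquad \mu\,\bar g_v\le2\mu g_v+\frac{7LU}{\eta\tau}.$$

Since $672\le2/\eta$, it follows that $\bar g_v\bar\mu\le4g_v\mu+16LU/(\eta\tau)$. Summing over $u,v$ and using $\tau\ge\eta UV/Z$,

$$M\le4Z+16LUZ/\eta^2\le17LU^2r^*/\eta^2 .$$

Finally, (2) gives $2^L\ge68LU^2(360U)^3\ge68LU^2/\eta^3$. $\square$

The next lemma shows that a batch leaves an average excess width of order $1/n$, with no polynomial factor in $N$.

**Lemma 4 (Width After a Batch).** *Suppose a call $\mathrm{Batch}(\pi,n)$ in Step 3 is accurate and $1+nM\le4^L$. Then the updated widths satisfy*

$$\mathbb E_{b\sim\pi}\Big[\sum_u\omega_{u,b_u}+\sum_v\omega_v\,p_v^\mu(b)\Big]\le\frac\Gamma n .$$

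*Proof.* Fix $u,v$ and drop these subscripts. For $\theta\in(0,1)$, let

$$I_\theta=\{s\in\mathcal N_u:\ \chi(\underline\mu_s)<\theta<\bar\mu_s\}.$$

Both bounds are monotone in $s$, so $I_\theta$ consists of consecutive plans. Suppose it is nonempty, and let $[\ell,h]$ be the interval of its sample in this batch. By construction, $\ell\le\underline\mu_{\max I_\theta}$ and $h\ge\bar\mu_{\min I_\theta}$. Hence $\chi(\ell)<\theta<h$, and

$$h-\ell\ge\chi(\ell)-\ell\ge d(\ell)/16 .$$

This has two consequences. First, $3\zeta d(\ell)\le(h-\ell)/2$, so (5) at $z=\ell$ gives $\nu(h-\ell)\le1344L$. Second, $d(\theta)\le d(\ell)+h-\ell\le17(h-\ell)$. Since $\nu=n\Pr_\pi[b_u\in I_\theta]$, setting $\xi=24000L/n$ yields

$$\Pr_\pi[b_u\in I_\theta]\le\min\Big\{1,\frac{\xi}{d(\theta)}\Big\}\le\frac{2\xi}{\xi+d(\theta)}.$$

The set $I_\theta$ is empty for $\theta\ge\bar\mu_{m_u}$. Using the symmetry of $d$ when $\bar\mu_{m_u}>1/2$, we obtain

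$$\mathbb E_\pi\big(\bar\mu_{b_u}-\chi(\underline\mu_{b_u})\big)^+=\int_0^{\bar\mu_{m_u}}\Pr_\pi[b_u\in I_\theta]\,d\theta\le4\xi\ln\Big(1+\frac{\bar\mu_{m_u}}\xi\Big).$$

Upper bounds never increase, so $\bar g_v\bar\mu_{m_u}\le M$. By concavity of the logarithm,

$$\bar g_v\ln(1+\bar\mu_{m_u}/\xi)\le\ln(1+M/\xi)\le\ln(1+nM)\le2L.$$

Summing over $u,v$ gives $\mathbb E_\pi\sum_u\omega_{u,b_u}\le192000\,UVL^2/n$.

For the gain sample of $v$, we have $\nu=n\,\mathbb E_\pi p_v^\mu(b)$ and $\omega_v\le(h-\ell-3\eta d(\ell))^+$. By (5), the targets contribute at most $7LV/(\eta n)\le2520\,UVL/n$ in total. The two contributions sum to at most $\Gamma/n$. $\square$

### B.2 Stage and Epoch Analysis

Within an epoch, define the potential $W=\sum_j\lambda_j\omega_j\hat a_j$. At the start of the epoch, the pairs contribute at most $NM$. The targets contribute at most $M$, because $w\le\bar\mu$. Also, $\varepsilon$ has been halved at most $L-1$ times. So throughout every epoch,

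$$W\le(N+1)M,\qquad M\le2^L\varepsilon/8. \tag{6}$$

**Lemma 5 (Halving).** *Every stage lists at most $\kappa(N+1)2^L$ allocations. If the run is clean at the end of a stage, that stage reduces $W$ by at least half.*

*Proof.* Let $b^i$ be the $i$-th listed allocation, and let $\rho^i$ be the weights just before it is listed. Step (c) gives $(\rho_j^i-\rho_j^{i+1})\hat a_j=\rho_j^i\,a_j(b^i)$. After $Q$ entries, therefore,

$$(\lambda_j-\rho_j)\,\hat a_j=\sum_{i\le Q}\rho^i_j\,a_j(b^i)\le\sum_{i\le Q}a_j(b^i). \tag{7}$$

Multiplying the equality by $\omega_j$ and summing over $j$ shows that $H\le W$. Each entry adds more than $\varepsilon/\kappa$ to $H$. Hence $Q\le\kappa H/\varepsilon$, and (6) bounds $Q$ as claimed.

If $Q=0$, the new $\lambda$ is zero and so is the new potential. Otherwise the batch has length $n\le1+2\Gamma\kappa/\varepsilon$. By $M\le UV$, (6) and (2),

$$1+nM\le1+UV+\kappa\Gamma\,2^L/4\le4^L .$$

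Let $\omega'$ be the updated widths. By (7), $a_v\le p_v^\mu$ and Lemma 4, the new potential is at most

$$Q\,\mathbb E_\pi\sum_j\omega'_j\,a_j(b)\le\frac{Q\Gamma}{n}\le\frac H2\le\frac W2.\qquad\square$$

At each freeze, including the one in Step 4, define

$$\Delta_\mu=\sum_u\omega_{u,b_u^*},\qquad\Delta_g=\sum_v\omega_v\,p_v^\mu(b^*).$$

**Lemma 6 (Invariant).** *At every freeze at which the run is clean, at least one of the following holds:*

*(I1) $f(b^\circ)\ge\beta$.*

*(I2) $\Delta_\mu\le\varepsilon/4$ and $\Delta_g\le\varepsilon$.*

*Moreover, every $b$ chosen in Step 3(b) of the ensuing epoch satisfies*

$$f(b)+\kappa\Psi_\rho(b)\ge\beta-\varepsilon. \tag{8}$$

*If the freeze is the one in Step 4, the allocation chosen there satisfies $f(b)\ge\beta-\varepsilon$.*

*Proof.* We first derive the last two claims from the invariant. Under (I1) they hold because $b^\circ$ is always a candidate and $f(b^\circ)$ never decreases.

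Assume (I2). At the freeze, $g_v\le(1+3\eta)\gamma_v+\omega_v$, and (1) gives

$$p_v^\mu(b^*)\le p_v^{\chi(w)}(b^*)+\sum_u\big(\bar\mu_{u,v,b_u^*}-\chi(w_{u,v,b_u^*})\big)^+ . \tag{9}$$

Since $\gamma_v\le\bar g_v$, these imply $r^*\le(1+3\eta)(f^\chi(b^*)+\Delta_\mu)+\Delta_g$. As $\alpha_k\le2/3$,

$$\alpha_kf^\chi(b^*)\ge\beta-\alpha_k(\Delta_\mu+\Delta_g)\ge\beta-\varepsilon .$$

For $F=f+\kappa\Psi_\rho$ we have $F^\chi\ge f^\chi+\kappa\Psi_\rho$. Theorem 3 and $\alpha_k\ge1/2$ then give

$$f(b)+\kappa\Psi_\rho(b)\ge\beta-\varepsilon+\tfrac\kappa2\Psi_\rho(b^*). \tag{10}$$

This proves (8), and the case $\rho=0$ covers Step 4.

We now prove the invariant by induction. At the first freeze, $\Delta_\mu$ and $\Delta_g$ are both at most $M=\varepsilon/4$, so (I2) holds. Once (I1) holds it persists, because lower confidence bounds never decrease.

Suppose an epoch starts with (I2) and ends clean. If some stage reaches Step (d) with $f(b)\ge\beta$, then (I1) holds at the next freeze. Otherwise, every stage reaches Step (d) with $f(b)<\beta$ and $\kappa\Psi_\rho(b)\le\varepsilon$. By (10), its final weights $\rho$ satisfy

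$$\Psi_\rho(b^*)\le4\varepsilon/\kappa.$$

For each $j$, the final values of $\rho_j$ in the $2L$ stages, together with the last value of $\lambda_j$, sum to $1$. Let $\omega'$ be the widths at the end of the epoch. Widths never increase, so Lemma 5, (6) and (2) give

$$\sum_j\omega'_j\,a_j(b^*)\le2L\cdot\frac{4\varepsilon}\kappa+4^{-L}(N+1)M\le\frac\varepsilon{16}+\frac\varepsilon{16}=\frac\varepsilon8 .$$

Thus the new $\Delta_\mu$ is at most $\varepsilon/8$.

To bound the new $\Delta_g$, multiply (9) by $\omega'_v$, which is at most the value of $\bar g_v$ at the start of the epoch. Lemma 1(ii) gives $p_v^{\chi(w)}(b^*)\le\frac98a_v(b^*)$. Summing over $v$, the new $\Delta_g$ is at most $\frac98\cdot\frac\varepsilon8+\frac\varepsilon4\le\frac\varepsilon2$. So (I2) holds with $\varepsilon/2$ in place of $\varepsilon$. $\square$

### B.3 Proof of Theorem 1

We bound $\mathbb E\sum_{t\le T}(\beta-r(b_t))$ by dividing the seasons into three groups. Note that $\beta\le r^*\le V$.

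**Initial Seasons.** Steps 1 and 2 last $2\tau$ seasons, and $\mathbb E\tau=UV/Z$. They contribute at most $2UVr^*/Z\le2UV$.

**Batches of Step 3 That Start Clean.** By (8) and the test in Step (c), each listed allocation satisfies

$$(\beta-r(b^i))^+\le\varepsilon+\kappa\Psi_{\rho^i}(b^i)\le2\kappa\Psi_{\rho^i}(b^i).$$

Given the history before the batch, the expectation of $(\beta-r(b_t))^+$ in each of its seasons is thus at most $\min\{V,2\kappa H/Q\}$. The batch has at most $2\Gamma Q/H+1$ seasons, so it contributes at most $4\kappa\Gamma+V$. There are at most $2L^2$ such batches.

**Remaining Seasons.** If the run stays clean forever, these seasons belong to Step 4, where $\varepsilon=4M2^{-L}$. By Lemmas 6 and 3, each contributes at most $\eta r^*$. Otherwise each contributes at most $r^*$, and by Lemma 2 this case has probability at most $2\eta$. The total is at most $3\eta Tr^*$.

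Lemma 1(i) and $1/(6k)=10\eta$ give

$$\beta\ge(\alpha_k-2\eta)r^*\ge(1-1/e+8\eta)r^*.$$

Adding the three groups,

$$\mathrm{Reg}(T)\le2UV+2L^2(4\kappa\Gamma+V)-5\eta Tr^*=O(UVL^5)-\frac{Tr^*}{12k}.$$

By Lemma 5, every run makes $O(L^2\kappa N2^L)=\mathrm{poly}(NUV)$ calls to Algorithm 2. The remaining work consists of the weight updates and of maintaining $O(UVN^2)$ counts and sums. $\square$

### B.4 Proof of Theorem 2

Let $\mathcal N_u=\{N,\dots,2N-1\}$ and $B=c_u=2N-1$, so at most one sub-brand can be funded in a season. Let all gains equal $1$ deterministically, and put $q=\min\{1,U/(10T)\}$.

Draw $u^*$ uniformly from $\mathcal U$. When $u^*$ is funded, at any plan, all targets accept together with probability $q$, and otherwise all refuse. Every other sub-brand is always refused. Thus $r^*=qV$.

Fix the algorithm's internal randomness. Let $u_t$ be the sub-brand it funds in season $t$, if any, when it has seen only refusals. This sequence does not depend on $u^*$, and the actual run follows it until the first acceptance. An acceptance therefore occurs within $T$ seasons with probability at most

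$$q\sum_{t\le T}\Pr[u_t=u^*]\le qT/U\le1/10.$$

So in each season $u^*$ is funded with probability at most $1/U+1/10\le0.6$. Averaged over $u^*$ and the internal randomness, the regret is at least

$$(1-1/e-0.6)\,qVT\ge V\min\{U,T\}/320.$$

Some choice of $u^*$ attains at least this average. $\square$

### B.5 Proof of Theorem 3

This proof uses only Lemma 1. The gain in $F$ from adding a pair $(u,s)$ to an allocation $S$ that does not fund $u$ is

$$y_{u,s}+\sum_v\gamma_v\,w_{u,v,s}\,(1-p_v^w(S)).$$

It is non-negative and does not increase as $S$ grows.

**Enumeration.** Fix a feasible $O$. Order its pairs greedily by marginal gain in $F$, and let $P$ consist of the first $\min\{4,|O|\}$ pairs. The gain at $P$ of any pair in $O\setminus P$ is at most each of the four greedy increments, and these sum to $F(P)$. So every such pair is eligible, and the indicator of $O\setminus P$ is feasible for the linear program of $P$.

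Let $\mathrm{LP}$ be the optimal value of that program. We use the first inequality of Lemma 1(iii), then $\gamma'_v\ge\gamma_v(1-p_v^{\chi(w)}(P))$, and then Lemma 1(i) and (ii):

$$\begin{aligned}\mathrm{LP}&\ge\alpha_k\sum_v\gamma'_v\,p_v^{\chi(w)}(O\setminus P)+\sum_{(u,s)\in O\setminus P}y_{u,s}\\&\ge\alpha_k\big(F^\chi(O)-F^\chi(P)\big)\\&\ge\alpha_kF^\chi(O)-\tfrac34F(P).\end{aligned}$$

Let $x$ be an optimal solution. The second inequality of Lemma 1(iii), applied for each $v$ with $z_u=\sum_sx_{u,s}w_{u,v,s}$, gives

$$\Phi(x)\ge F(P)+\mathrm{LP}\ge\alpha_kF^\chi(O)+\tfrac14F(P). \tag{11}$$

**Rounding.** A move in Step 3 preserves $\sum s\,x_{u,s}$. Along the move, $\Phi$ is a polynomial of degree at most two in $\theta$. The coefficient of $\theta^2$ is

$$\sum_v\gamma'_v\cdot\frac{w_{u,v,s_2}-w_{u,v,s_1}}{s_2-s_1}\cdot\frac{w_{u',v,s'_2}-w_{u',v,s'_1}}{s'_2-s'_1}\prod_{i\ne u,u'}\Big(1-\sum_sx_{i,s}w_{i,v,s}\Big).$$

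This is non-negative because $w$ is monotone. So $\Phi$ is convex in $\theta$, and the better endpoint does not decrease it. Each move removes a point from some support and adds none, so there are at most $NU$ moves.

At the end, at most one distribution is fractional. Leaving its sub-brand unfunded can only lower the cost, so the candidate $b$ is feasible. Now $\Phi(x)$ equals $F(b)$ plus the expected gain from adding a plan drawn from that last distribution. Since $P\subseteq b$, eligibility bounds this gain by $F(P)/4$. Together with (11), this gives $F(b)\ge\alpha_kF^\chi(O)$.

**Running Time.** There are $O((NU)^4)$ choices of $P$, and each linear program has polynomial size. Each move multiplies a common denominator of $x$ by an integer at most $B$, so all numbers keep polynomial length. $\square$

## References

[1] X. Dai, X. Sun, J. Zuo, X. Liu, and J. C. S. Lui. A unified online-offline framework for co-branding campaign recommendations. *KDD*, 2025.

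[2] A. Ageev and M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 2004.

[3] N. Alon, I. Gamzu, and M. Tennenholtz. Optimizing budget allocation among channels and influencers. *WWW*, 2012.

[4] S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. arXiv:2010.00970.

[5] A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. *ITCS*, 2023.

[6] A. Blum, N. Haghtalab, A. Procaccia, and M. Qiao. Collaborative PAC learning. *NeurIPS*, 2017.

[7] W. Chen, Y. Wang, Y. Yuan, and Q. Wang. Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. *JMLR*, 2016.

[8] T. Dimitriadis, L. Dümbgen, A. Henzi, M. Puke, and J. Ziegel. Honest calibration assessment for binary outcome predictions. arXiv:2203.04065.

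[9] U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.

[10] Y. Guan. Bandits with probing: Optimal coverage and the role of feedback. arXiv:2609.15248.

[11] T. Hu and R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.

[12] S. Khuller, A. Moss, and J. Naor. The budgeted maximum coverage problem. *Information Processing Letters*, 1999.

[13] X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. C. S. Lui, and W. Chen. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. *NeurIPS*, 2022.

[14] N. Merlis and S. Mannor. Batch-size independent regret bounds for the combinatorial multi-armed bandit problem. *COLT*, 2019.

[15] N. Merlis and S. Mannor. Tight lower bounds for combinatorial multi-armed bandits. *COLT*, 2020.

[16] C. J. Quinn and V. Aggarwal. Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992.

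[17] T. Soma, N. Kakimura, K. Inaba, and K. Kawarabayashi. Optimal budget allocation: Theoretical guarantee and efficient algorithm. *ICML*, 2014.

[18] M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters*, 2004.

[19] F. Yang and R. F. Barber. Contraction and uniform convergence of isotonic regression. arXiv:1706.01852.
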